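\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\du}{\mathrm{d}}
\newcommand{\GL}{\ensuremath{\mathsf{GL}}}
\newcommand{\GLi}{\ensuremath{\mathsf{GL}^{\infty}}}
\newcommand{\GLs}{\ensuremath{\mathsf{GL}^{\mathrm{sig}}}}
\newcommand{\dGL}{\ensuremath{\mathsf{dGL}}}
\newcommand{\DHG}{\ensuremath{\mathsf{dGL}_{\mathrm{DHG}}}}
\newcommand{\play}{w:=\mathsf{signals}}
\newcommand{\run}{w:=\mathsf{sequence}}
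\newcommand{\hen}{\mathsf{henkin}}
\newcommand{\pick}{\mathrel{:\in}}

\title{Differential Games and Transfinite Game Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the discrete counterpart of differential games with polynomial dynamics, compact semialgebraic control sets and nonanticipative strategies. Game logic with such differential games is shown to have exactly the expressive power of first-order game logic over the reals with \emph{transfinite repetition}. In a transfinite repetition, a round of three moves, by Demon, Angel and Demon, is repeated along the countable ordinals, and play resumes from the limit state after infinitely many rounds. Both translations are computable and preserve winning regions for every goal set.

One fixed linear-quadratic differential game, combined with discrete games, simulates all the others. One axiom scheme gives completeness relative to the discrete logic with transfinite repetition. Ordinary repetition is strictly less expressive. If $V=L$, differential games moreover have the same expressive power as the Henkin quantifier. If ZFC is consistent, it proves no simulation of that quantifier correct.
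\end{abstract}

\section{Introduction}

Differential game logic \dGL{} \cite{dGL} interprets Parikh's game logic \cite{Parikh} over the real numbers, with assignments and differential equations as atomic games. Its formula $\dia{\gamma}\varphi$ says that Angel can play the hybrid game $\gamma$ against Demon so as to achieve $\varphi$. The state evolves continuously, but the players interact only at isolated moments.

In a differential game \cite{Isaacs,EK} the players interact at every instant. Demon and Angel supply the inputs $y$ and $z$ of an equation $x'=f(x,y,z)$, and Angel's input may depend on everything Demon has done so far. The logic \DHG{} of differential hybrid games \cite{DHG} admits these games as further atomic games.

A recurring theme for such logics is that their continuous dynamics have an exact discrete description. Platzer proved this for hybrid systems \cite{dL}. Abou El Wafa and Platzer \cite{AP22,AP25} proved it for hybrid games, by identifying first-order game logic with the first-order modal $\mu$-calculus and describing differential equations by a greatest fixpoint. Hence \dGL{} is as expressive as its discrete fragment, and complete relative to it.

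For differential games, time discretization classically recovers the \emph{value} of a continuous payoff \cite{EK,ES}. A logic needs more. Postconditions are arbitrary formulas and loops feed winning regions back as goals, so a translation has to preserve exact winning regions for goals without any regularity.

This paper shows that differential games have an exact discrete description too. Consider a control loop $(\alpha^\du;\beta;\delta^\du)^*$ with one-player programs $\alpha,\beta,\delta$: Demon acts, Angel reacts, and Demon resolves what happens next. Angel loses if this loop runs forever. Its \emph{transfinite repetition} $(\alpha^\du;\beta;\delta^\du)^\infty$ changes that rule: if the states of an infinite play converge, then play continues from their limit. The main result, Theorem~\ref{thm:main}, is that adding differential games to discrete game logic is the same as adding these transfinite repetitions. The infinitely many rounds are indispensable. In particular, the subsumption of differential games by hybrid games stated in \cite{DHG} cannot hold for unrestricted postconditions.

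Three differences between the two kinds of games have to be overcome. A measurable input has no next move, so rounds must be extracted from it. A transfinite repetition has no clock, so its rounds must be fitted into bounded time. Finally, the winner of a transfinite repetition depends on its whole history, whereas a differential game leaves behind only finitely many real numbers. The last difference is removed by a differential game whose final state records the entire inputs of both players, in a way that Angel cannot falsify.

There are three contributions. The first is the equi-expressivity theorem, with a single universal differential game and a single universal transfinite repetition. The second is a relatively complete calculus for \DHG, with an axiom for differential games that places no regularity condition on the postcondition. The third locates the common expressive power: it is strictly above hybrid games, at most that of the Henkin quantifier, and equal to the latter if $V=L$.

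\section{Preliminaries}

All arguments are in ZFC unless another hypothesis is stated.

A relation on $\R$ is \emph{analytical} iff it is first-order definable without parameters in $(\R,+,\cdot,\N)$. It is \emph{analytical in} some further relations iff it is definable once those are added. The usual coding of second-order arithmetic is used freely. Single reals code sequences of reals, continuous functions, Borel functions and countable structures. In terms of these codes, convergence, well-foundedness, equality almost everywhere and integrals of bounded Borel functions are analytical.

A \emph{signal} is a measurable function $[0,1]\to[0,1]$. Signals that agree almost everywhere are identified, and agreement on an interval always means agreement almost everywhere. The set of signals is $\M$. A signal equals $c$ \emph{just after} $t$ iff it equals $c$ on $(t,s)$ for some $s>t$. A map $F:\M\to\M$ is \emph{nonanticipative} iff $F(y)$ and $F(\hat y)$ agree on $[0,s]$ whenever $y$ and $\hat y$ do. The same definition applies to other time intervals and other sets of values.

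A \emph{history} $H=(t,y,z)$ of length $t\in[0,1]$ consists of the restrictions of two signals to $[0,t]$. It is \emph{complete} iff $t=1$. A history is determined by the compact curve
\[
C_H=\Big\{\Big(s,\int_0^s y,\int_0^s z\Big):0\le s\le t\Big\}.
\]
Fix a computable enumeration $B_0,B_1,\dots$ of the open rational boxes in $\R^3$. The \emph{code} of $H$ is
\[
\code{H}=\sum\{3^{-n}:B_n\cap C_H\neq\emptyset\}.
\]
Write $\code{y,z}$ for the code of $(1,y,z)$.

\begin{lemma}[Codes]\label{lem:codes}
Distinct histories have distinct codes. If $(H_\iota)_{\iota<\kappa}$ is an increasing chain of histories of countable limit length with union $H$, then $\code{H_\iota}$ converges to $\code{H}$.
\end{lemma}
\begin{proof}
A ternary expansion with digits $0$ and $1$ is unique, and a compact set is determined by the boxes that it meets. The curve $C_H$ is the closure of $\bigcup_\iota C_{H_\iota}$. So an open box meets $C_H$ iff it meets $C_{H_\iota}$ for all sufficiently large $\iota$.
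\end{proof}

\section{Syntax and Semantics}

\subsection{Syntax and Semantics of Differential Hybrid Games}

\begin{definition}
The formulas and games of \emph{first-order game logic} \GL{} over $\R$ are
\begin{align*}
\varphi&::=p\ge0\mid\lnot\varphi\mid\varphi_1\lor\varphi_2\mid\dia{\gamma}\varphi\\
\gamma&::=x:=p\mid x:=*\mid{?\varphi}\mid\gamma_1\cup\gamma_2\mid\gamma_1;\gamma_2\mid\gamma^*\mid\gamma^\du
\end{align*}
where $p$ is a polynomial with rational coefficients. The logic \DHG{} adds the \emph{differential games}
\[
x'=f(x,y,z)\ \&^\du\ y\in Y\ \&\ z\in Z.
\]
Here $x,y,z$ are tuples, $f$ is built from rational polynomials with $\min$ and $\max$, and $Y,Z$ are nonempty compact sets defined without parameters in the ordered field $\R$.
\end{definition}

A \emph{state} $\xi$ assigns reals to a finite list of variables that contains those of the expression at hand. The inputs $y,z$ of a differential game are not part of the state. A formula denotes a set $\sem\varphi$ of states. A game denotes a monotone map that sends a goal $D$ to Angel's winning region $\sem\gamma(D)$. Inequalities and connectives have their usual meaning, and $\sem{\dia\gamma\varphi}=\sem\gamma(\sem\varphi)$. Angel wins $x:=p$ iff the updated state is in $D$, and she wins $x:=*$ iff some new value of $x$ gives a state in $D$. Further,
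\begin{align*}
\sem{?\varphi}(D)&=\sem\varphi\cap D, &
\sem{\gamma_1\cup\gamma_2}(D)&=\sem{\gamma_1}(D)\cup\sem{\gamma_2}(D),\\
\sem{\gamma^\du}(D)&=\sem\gamma(D^c)^c, &
\sem{\gamma_1;\gamma_2}(D)&=\sem{\gamma_1}(\sem{\gamma_2}(D)),
\end{align*}
and $\sem{\gamma^*}(D)$ is the least fixpoint of $E\mapsto D\cup\sem\gamma(E)$.

\begin{definition}[{\cite{DHG}}]\label{def:dg}
Angel wins a differential game from $\xi$ into $D$ iff there are $T\ge0$ and a nonanticipative map $F$ from measurable inputs $[0,T]\to Y$ to measurable inputs $[0,T]\to Z$ with the following property. For every $y$, the maximal Carath\'eodory solution of $x'=f(x,y,F(y))$ from $\xi$ is in $D$ at some time in $[0,T]$.
\end{definition}

Solutions are unique because $f$ is locally Lipschitz. In \cite{DHG}, $f$ is also required to be bounded and uniformly Lipschitz in the state. All results below hold with or without that requirement. Without it, they also hold for polynomial $f$ alone.

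Quantifiers are expressed by $x:=*$, and $n\in\N$ by $\dia{(n:=n-1)^*}n=0$. So \GL{} defines every analytical relation. For a definable set $A$, which may depend on the state, $x\pick A$ abbreviates $\hat x:=*;\,?\hat x\in A;\,x:=\hat x;\,\hat x:=0$ with fresh variables $\hat x$.

\subsection{Syntax and Semantics of Transfinite Repetition}

A \emph{program} is a game built from assignments, tests and differential equations without inputs, using choice, composition and $^*$. Its tests may contain arbitrary formulas. A program $\alpha$ has the transition relation $R_\alpha=\{(\xi,\eta):\xi\in\sem\alpha(\{\eta\})\}$.

\begin{definition}\label{def:inf}
For programs $\alpha,\beta,\delta$, the \emph{transfinite repetition} $(\alpha^\du;\beta;\delta^\du)^\infty$ is played from a state $\xi_0$ in stages $\iota<\omega_1$. At stage $\iota$, Angel either stops in $\xi_\iota$ or starts a round. In a round,
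\begin{enumerate}
\item Demon chooses $\eta$ with $(\xi_\iota,\eta)\in R_\alpha$,
\item Angel chooses $\zeta$ with $(\eta,\zeta)\in R_\beta$, and
\item Demon chooses $\xi_{\iota+1}$ with $(\zeta,\xi_{\iota+1})\in R_\delta$.
\end{enumerate}
At a limit stage $\kappa$ the state is $\xi_\kappa=\lim_{\iota<\kappa}\xi_\iota$.

Angel wins a play with goal $D$ iff she stops in $D$ or Demon has no legal move. So she loses if she stops outside $D$, if she has no legal move, if a limit fails to exist, or if the play lasts $\omega_1$ stages. The winning region is the set of states from which she has a winning strategy, which may depend on the entire play so far.
\end{definition}

\emph{Transfinite game logic} \GLi{} is \GL{} with transfinite repetitions. It contains neither differential games nor differential equations. For example, Angel wins $((?\top)^\du;\,x:=x/2;\,(?\top)^\du)^\infty$ into $x=0$ from every state, by stopping at the first limit stage. With $^*$ in place of $^\infty$ she wins only from $x=0$.

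\subsection{Simulation and the Signal Game}

\begin{definition}
A game $\gamma'$ \emph{simulates} $\gamma$ with auxiliary variables $a$, which do not occur in $\gamma$, iff
\[
\sem{\gamma'}(D\times\R^a)=\sem\gamma(D)\times\R^a
\]
for \emph{every} set $D$ of states of the other variables. Formulas $\varphi'$ and $\varphi$ are \emph{equivalent} iff $\sem{\varphi'}=\sem\varphi\times\R^a$.
\end{definition}

Variables that a game does not mention are constant parameters, and are suppressed below. Simulation is transitive.

\begin{lemma}[Replacement]\label{lem:replace}
Simulation and equivalence are preserved by the propositional connectives, modalities, tests, choice, composition, $^\du$ and $^*$.
\end{lemma}
\begin{proof}
The map $D\mapsto D\times\R^a$ commutes with complements and arbitrary unions. This gives all cases except $^*$. For $^*$, it gives the claim for each stage of the ordinal iteration of the least fixpoint, by induction on the stage.
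\end{proof}

All translations pass through one auxiliary atomic game.

\begin{definition}
Angel wins the \emph{signal game} $\play$ into a set $D$ of values of $w$ iff there is a nonanticipative $F:\M\to\M$ such that $\code{y,F(y)}\in D$ for all $y\in\M$. The logic \GLs{} is \GL{} with signal games.
\end{definition}

The signal game has the information pattern of a differential game, but its outcome is the entire pair of inputs.

\section{Equi-Expressivity}

\subsection{Embedding Differential Games Into Transfinite Game Logic}

\begin{proposition}\label{prop:dgsig}
Every differential game is simulated by a \GLs-game.
\end{proposition}
\begin{proof}
Let $Y\subseteq\R^k$ and fix an analytical Borel isomorphism $j:[0,1]\to\R^k$. Let $\pi_Y(r)=j(r)$ if $j(r)\in Y$, and let $\pi_Y(r)$ be the lexicographically least point of $Y$ otherwise. Then $\pi_Y$ is a Borel surjection onto $Y$ with the Borel right inverse $i_Y=j^{-1}|_Y$. Define $\pi_Z$ and $i_Z$ in the same way.

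For $w=\code{y,z}$ let $\mathsf{reach}(x,T,w)$ be the set of points visited up to time $T$ by the solution from $x$ with the inputs $\pi_Y(y(s/T))$ and $\pi_Z(z(s/T))$. For $T=0$ it is $\{x\}$. Membership says that some continuous curve satisfies an integral equation, so it is analytical. Consider
\[
T:=*;\ ?T\ge0;\ \play;\ x\pick\mathsf{reach}(x,T,w).
\]
The case $T=0$ is clear. For $T>0$, rescale time to $[0,1]$. A winning $F$ for the differential game gives the winning map $y\mapsto i_Z\circ F(\pi_Y\circ y)$ on signals. A winning $F$ on signals gives the winning map $y\mapsto\pi_Z\circ F(i_Y\circ y)$ on inputs. Pointwise composition preserves nonanticipation.
\end{proof}

The signal game is now divided into rounds. Demon announces his entire future input, Angel answers with hers, and Demon decides for how long he keeps his word. Let $w$ hold the code of the current history $(t,y,z)$, and define three programs with analytical tests:
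\begin{itemize}
\item $\mathsf{propose}$ stores in $u$ a code of any signal $\tilde y$ that extends $y$.
\item $\mathsf{reply}$ tests $t<1$ and stores in $v$ a code of any signal $\tilde z$ that extends $z$.
\item $\mathsf{advance}$ chooses $t'\in(t,1]$, sets $w$ to the code of the history $(t',\tilde y,\tilde z)$, and resets all auxiliary variables, including $u$ and $v$, to $0$.
\end{itemize}
With $w_0$ the code of the history of length $0$, put
\[
\mathsf{rounds}\ \equiv\ w\pick\{w_0\};\ (\mathsf{propose}^\du;\mathsf{reply};\mathsf{advance}^\du)^\infty;\ ?(w\text{ codes a complete history}).
\]

\begin{proposition}[Embedding]\label{prop:rounds}
The \GLi-game $\mathsf{rounds}$ simulates the signal game.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:codes} all limits exist, and at a limit stage $w$ codes the union of the earlier histories. Lengths increase strictly, so no play lasts $\omega_1$ stages. Demon always has a legal move.

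Suppose $F$ wins the signal game into $D$. Angel replies to $\tilde y$ with $F(\tilde y)$, and stops once the history is complete. She maintains the following invariant for the current history $(t,y,z)$: the signal $F(\tilde y)$ extends $z$ whenever $\tilde y$ extends $y$. The invariant makes her replies legal. It survives a round because $F$ is nonanticipative, and it passes to unions. For $t=1$ it says that $z=F(y)$, so she stops in $D$.

Conversely let $\Sigma$ be a winning strategy for the repetition, with the complete histories in $D$ as goal. For $t<1$ call two signals $t$-equivalent iff they agree on $[0,s]$ for some $s>t$. Choose a representative of every class, for every $t$.

A signal $y$ determines a play against $\Sigma$ as follows. At a history of length $t_\iota<1$, Demon proposes the representative $\tilde y$ of the $t_\iota$-class of $y$. After Angel's reply he advances to the largest $t_{\iota+1}$ such that $\tilde y$ agrees with $y$ on $[0,t_{\iota+1}]$. This exceeds $t_\iota$. Demon's part of the history is always a restriction of $y$. As $\Sigma$ wins, the play stops with a complete history $(1,y,z)$ whose code is in $D$. Put $F(y)=z$.

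To see that $F$ is nonanticipative, let $y$ and $\hat y$ agree on $[0,s]$, where $s>0$. Suppose that their plays coincide up to a stage with $t_\iota<s$. Then $y$ and $\hat y$ are $t_\iota$-equivalent, so the proposals coincide, and so do the replies $\tilde z$. If one play advances to a time below $s$, then the other advances to the same time. Otherwise both advance to at least $s$, and both $F(y)$ and $F(\hat y)$ agree with $\tilde z$ on $[0,s]$. The remaining possibility is that length $s$ is first reached at a limit stage, where the two histories coincide. In each case $F(y)$ and $F(\hat y)$ agree on $[0,s]$.
\end{proof}

\subsection{Embedding Transfinite Repetition Into the Signal Game}

For this section fix a transfinite repetition $(\alpha^\du;\beta;\delta^\du)^\infty$ with variables $x$ and state space $\R^k$. Plays that follow a winning strategy need not have a common countable bound on their length. Time for a round will therefore be allotted according to the new state that the round produces.

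\begin{lemma}[No repeated states]\label{lem:inj}
If Angel wins the transfinite repetition from $\xi_0$ into $D$, then she has a winning strategy under which the states $\xi_\iota$ of every play are pairwise distinct.
\end{lemma}
\begin{proof}
Let $\Sigma$ be winning. A \emph{position} is a play according to $\Sigma$ up to the beginning of some stage. It is \emph{final} iff no position that properly extends it ends in the same state.

Every position $P$ that ends in $\xi$ has a final extension that ends in $\xi$, possibly $P$ itself. Otherwise construct a strictly increasing $\omega_1$-chain of extensions of $P$ that end in $\xi$. At a countable limit step, the states of the union converge because $\Sigma$ wins. They converge to $\xi$, which occurs cofinally often, so the construction continues. The whole chain is a play of length $\omega_1$ according to $\Sigma$, a contradiction.

Angel now keeps an increasing chain of final positions $P_\iota$, where $P_\iota$ ends in the actual state $\xi_\iota$. At stage $\iota$ she does what $\Sigma$ does after $P_\iota$. After a round she appends that round to $P_\iota$ and passes to a final extension with the same last state. At a limit stage, the states of the union of her positions converge. The actual states are cofinal among them and so have the same limit. She appends this limit and again passes to a final extension.

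This strategy wins because $\Sigma$ does. For $\iota<\kappa$ the position $P_\kappa$ properly extends the final position $P_\iota$, so $\xi_\kappa\ne\xi_\iota$.
\end{proof}

Enumerate the open rational boxes of $\R^k$ as $U_0,U_1,\dots$. The set $\{\xi_\kappa:\kappa\le\iota\}$ of states visited up to stage $\iota$ is compact, being a continuous image of the ordinal $\iota+1$. If $\xi_{\iota+1}$ is outside this set, define the \emph{label} of the round as the least $n$ such that $U_n$ contains $\xi_{\iota+1}$ and no earlier state. Different rounds have different labels, since the box of a later round misses $\xi_{\iota+1}$.

Fix analytical injections $\xi\mapsto\xi^-$ of $\R^k$ into $(0,\frac12)$ and $\xi\mapsto\xi^+$ of $\R^k$ into $(\frac12,1)$. A \emph{referee} reads a play from a pair $(y,z)$ of signals. It starts with $t_0=0$ and the initial state $\xi_0$. At stage $\iota$ it goes through the following steps in order, and halts at the first verdict.
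\begin{enumerate}
\item If $z$ equals $0$ just after $t_\iota$, the verdict is the \emph{outcome} $\xi_\iota$.
\item Demon loses unless there are $h>0$ and states $\eta,\xi$ such that $t_\iota+2h\le1$, $(\xi_\iota,\eta)\in R_\alpha$, and $y$ equals $\eta^-$ on $(t_\iota,t_\iota+h)$ and $\xi^+$ on $(t_\iota+h,t_\iota+2h)$. Such $h,\eta,\xi$ are unique.
\item Angel loses unless $z$ equals $\zeta^-$ just after $t_\iota$ for some $\zeta$ with $(\eta,\zeta)\in R_\beta$.
\item Demon loses unless $(\zeta,\xi)\in R_\delta$.
\item Angel loses if $\xi\in\{\xi_\kappa:\kappa\le\iota\}$.
\item Demon loses unless $2h\le2^{-n-2}$, where $n$ is the label of the round that ends in $\xi$.
\end{enumerate}
If there is no verdict, then $t_{\iota+1}=t_\iota+2h$ and $\xi_{\iota+1}=\xi$. At a limit stage the referee takes the supremum of the times and the limit of the states. Angel loses if that limit does not exist. As labels are distinct, $t_\iota\le\frac12$ throughout, and a verdict is reached at a countable stage.

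A run of the referee is a countable well-ordered sequence of tuples of reals that satisfies this recursion. Quantifying over a code of the run shows that the verdict is analytical in $R_\alpha,R_\beta,R_\delta$, as a function of $\xi_0$ and $\code{y,z}$.

\begin{proposition}[Counterembedding]\label{prop:loopsig}
If $\alpha,\beta,\delta$ are simulated by \GLs-games, then so is $(\alpha^\du;\beta;\delta^\du)^\infty$.
\end{proposition}
\begin{proof}
If $\alpha'$ simulates $\alpha$, then $\dia{\alpha'}x=\hat x$ defines $R_\alpha$, and likewise for $\beta$ and $\delta$. So the following is a \GLs-game:
\[
\play;\ \big((?\text{Demon loses};\,(?\bot)^\du)\ \cup\ x\pick\{\xi:\text{the outcome is }\xi\}\big).
\]
Angel wins it from $\xi_0$ into $D$ iff some nonanticipative $F$ is \emph{good}, meaning that for all $y$ the verdict on $(y,F(y))$ is a loss for Demon or an outcome in $D$.

\emph{From a strategy to a good map.} Take $\Sigma$ from Lemma~\ref{lem:inj}. Given $y$, define $z=F(y)$ along with the referee's run, which will follow $\Sigma$. At stage $\iota$ let $c_\iota=0$ if $\Sigma$ stops. If $\Sigma$ continues and $y$ equals $\eta^-$ just after $t_\iota$ for a legal move $\eta$, let $c_\iota=\zeta^-$ for the reply $\zeta$ of $\Sigma$. Otherwise let $c_\iota=1$. The referee's decision at this stage depends on $z$ only through its value just after $t_\iota$. If there is no verdict for the value $c_\iota$, set $z=c_\iota$ on $[t_\iota,t_{\iota+1})$. If there is one, set $z=c_\iota$ on $[t_\iota,1]$. Then $z$ is constant on each of countably many intervals that cover $[0,1]$, so it is a signal.

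For $t_\iota<s$, the restriction of $y$ to $[0,s]$ determines $c_\iota$, given the earlier stages. It also determines whether the round is completed by time $s$, and if so with which time and state. By induction on $\iota$ it determines $z$ on $[0,s]$. Thus $F$ is nonanticipative.

Step 1 gives a verdict only when $\Sigma$ stops, hence in $D$. If $c_\iota=1$, Demon loses in step 2. Angel never loses in step 3, in step 5 or at a limit, by the choice of $\Sigma$. So $F$ is good.

\emph{From a good map to a strategy.} Let $F$ be good. Angel maintains a time $t_\iota$ and a prefix of a signal on $[0,t_\iota]$. Her invariant is that for every $y$ extending the prefix, the referee on $(y,F(y))$ reaches stage $\iota$ at time $t_\iota$ with the states of the actual play.

She stops if $\xi_\iota\in D$. Otherwise step 1 gives a verdict for no extension, and she starts a round. Let Demon play $\eta$. Consider all extensions that continue with $\eta^-$ for some time $h\in(0,\frac14]$ and then with some $\xi^+$ for time $h$. All of them pass step 2 and therefore, as $F$ is good, step 3. Any two of them agree up to some time beyond $t_\iota$. So the legal move $\zeta$ found in step 3 is the same for all of them. Angel plays $\zeta$.

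Let Demon answer with $\xi$. The extensions that use $\xi^+$ pass step 4 and therefore step 5. Hence $\xi$ is new and the round has a label $n$. Angel appends $\eta^-$ and $\xi^+$ to her prefix, each for time $h=2^{-n-3}$. Step 6 is passed, and the invariant holds at stage $\iota+1$.

At a limit stage she takes the union of the prefixes. On any extension of it the referee passes all earlier stages. As $F$ is good, the states converge, and the invariant holds again. The labels are distinct, so no play lasts $\omega_1$ stages. Thus Angel stops in $D$ unless Demon runs out of moves.
\end{proof}

\subsection{Embedding the Signal Game Into a Differential Game}

The final state of a differential game must now determine two arbitrary signals. The idea is to interrupt the signal game at a dense set of times. During each pause, the integral of each signal is compared with a threshold, and the result is added to a register as one digit. Angel operates this mechanism, so it has to leave her no freedom over the pauses.

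Let $\varrho=e^{-2\pi}$, and for $n\ge1$ let
\[
q_n=\tfrac12\big(1+\cos(2\pi\sqrt2\,n)\big),\qquad r_n=\tfrac12\big(1+\cos(2\pi\sqrt3\,n)\big).
\]
The $q_n$ are distinct points of $(0,1)$. By Kronecker's theorem the pairs $(q_n,r_n)$ are dense in $[0,1]^2$. A bit sequence $(b_n)$ \emph{describes} a signal $y$ iff
\[
(2b_n-1)\Big(\int_0^{q_n}y-r_n\Big)\ge0\quad\text{for all }n\ge1.
\]
It describes at most one signal, because some $(q_n,r_n)$ lies strictly between the graphs of any two distinct primitives.

Pause $n$ is to take place at signal time $q_n$ and to last $\varrho^n$. Accordingly put
\[
T_*=1+\sum_{n\ge1}\varrho^n<2,\qquad \sigma(t)=t+\sum_{q_n<t}\varrho^n,\qquad I_n=(\sigma(q_n),\sigma(q_n)+\varrho^n),\qquad P=\bigcup_{n\ge1}I_n.
\]
The set $[0,\sigma(t)]\setminus P$ has measure $t$. Up to a countable set, $\sigma$ is thus an increasing measure-preserving bijection from $[0,1]$ onto $[0,T_*]\setminus P$. Two checksums will ensure that each pause occurs exactly once.

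\begin{lemma}[Checksums]\label{lem:check}
If $m_1,m_2,\ldots\in\N$ satisfy $\sum_n m_n\varrho^{4n}=\sum_n\varrho^{4n}$ and $\sum_n m_n\varrho^{5n}=\sum_n\varrho^{5n}$, then $m_n=1$ for all $n$.
\end{lemma}
\begin{proof}
Otherwise let $N$ be least with $m_N\ne1$. The first equation gives $\sum_{n\ge N}m_n\varrho^{4n}<2\varrho^{4N}$, so $m_N=0$. Then $\sum_{n\ge N}m_n\varrho^{5n}\le\varrho^{N+1}\cdot2\varrho^{4N}<\varrho^{5N}$, contrary to the second equation.
\end{proof}

The \emph{recorder} is the linear-quadratic differential game
\begin{equation}\label{eq:rec}
\xi'=v,\quad g'=|\xi-p|^2+(y-\tilde y)^2\quad\&^\du\ y\in[0,1]\quad\&\ (p,\tilde y,v)\in K
\end{equation}
for the compact set $K$ defined next. Starting from $0$, the penalty $g$ remains $0$ exactly as long as $(\xi,y,\xi')\in K$ almost everywhere. So $K$ is a list of rules for Angel, and it is described below in terms of $\xi$ and $\xi'$.

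The vector $\xi\in\R^{30}$ consists of a clock $s$, the signal time $\tau$, integrals $A_1,A_2$, registers $c_1,c_2$, checksums $d_1,d_2$, a scale $\varepsilon$ and a scaled workspace $\bar u\in\R^{21}$. In both of the following modes, the first eight coordinates lie in $[0,2]$, $y\in[0,1]$ and $s'=1$.

\emph{Running.} The set $K_{\mathrm{run}}$ requires $\varepsilon=0$, $\bar u=0$ and
\[
\tau'=1,\qquad A_1'=y,\qquad A_2'\in[0,1],\qquad c_j'=d_j'=\varepsilon'=0,\qquad\bar u'=0.
\]

\emph{Pausing.} The set $K_{\mathrm{pause}}$ requires $\varepsilon>0$. Write $u=\bar u/\varepsilon$ as $(\lambda,\ell,\theta,b_1,b_2,R,S)$, with five real entries and $R,S\in\mathbb{C}^4$. Let $a=(-1,\,i,\,\sqrt2\,i,\,\sqrt3\,i)$ and $\mathbf1=(1,1,1,1)$. The state must satisfy
\begin{gather}
0<\lambda<1,\quad\ell>0,\quad1\le\theta\le1/\ell,\quad|R|,|S|\le2,\quad b_j\in\{0,1\},\quad\varepsilon=\ell^3\lambda(1-\lambda),\label{eq:box}\\
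|R-\mathbf1|\le3\theta\lambda,\qquad|R-S|\le3\theta(1-\lambda),\label{eq:ends}\\
S_1=\ell,\quad S_2=1,\quad\operatorname{Re}S_3=2\tau-1,\quad(2b_j-1)(2A_j-1-\operatorname{Re}S_4)\ge0.\label{eq:test}
\end{gather}
The velocity must satisfy
\[
\tau'=A_j'=0,\quad c_j'=\varepsilon b_j,\quad d_1'=\varepsilon,\quad d_2'=\varepsilon\ell,\quad\varepsilon'=\ell^2(1-2\lambda),\quad\bar u'=\varepsilon'u+\varepsilon V(u),
\]
where $u'=V(u)$ is the system
\[
\lambda'=1/\ell,\qquad R_k'=\theta a_kR_k/\ell\quad(1\le k\le4),\qquad\ell'=\theta'=b_j'=0,\qquad S'=0.
\]

Let $K$ be the union of $K_{\mathrm{run}}$ and the closure of $K_{\mathrm{pause}}$. By \eqref{eq:box}, $\ell\le1$, $|u|=O(1/\ell)$ and $|V(u)|=O(1/\ell^2)$. So $\bar u$ and $\bar u'$ are bounded, and $K$ is compact. It is definable without parameters in the ordered field $\R$.

The closure adds no points with $\varepsilon>0$. Indeed, along a sequence that converges to such a point, $u$ converges, the equation for $\varepsilon$ preserves the strict inequalities in \eqref{eq:box}, and all other conditions are closed. The added points with $\varepsilon=0$ satisfy $\tau'=c_j'=d_j'=0$.

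A solution of \eqref{eq:rec} from $(\xi,g)=0$ is \emph{accepted} iff it reaches a state that satisfies the analytical condition
\[
\mathsf{ok}\ \equiv\ g=0\ \land\ s=T_*\ \land\ \tau=1\ \land\ \varepsilon=0\ \land\ 6d_1=\sum_{n\ge1}\varrho^{4n}\ \land\ 6d_2=\sum_{n\ge1}\varrho^{5n}.
\]
This can happen only at time $T_*$.

\begin{lemma}[Rigidity]\label{lem:rigid}
An accepted solution is in running mode almost everywhere on $[0,T_*]\setminus P$. At time $T_*$ it satisfies $6c_j=\sum_n b_{j,n}\varrho^{4n}$, where $(b_{1,n})_n$ describes $y\circ\sigma$ and $(b_{2,n})_n$ describes $A_2'\circ\sigma$.
\end{lemma}
\begin{proof}
The triple $(\xi,y,\xi')$ is in $K$ almost everywhere on $[0,T_*]$, and $\varepsilon$ vanishes at both ends of this interval. Let $I$ be a component of its open subset $\{\varepsilon>0\}$. Almost everywhere on $I$ the triple is in $K_{\mathrm{pause}}$. So $u=\bar u/\varepsilon$, which is locally Lipschitz on $I$, solves $u'=V(u)$. Thus $\ell,\theta,b_j,S,\tau,A_j$ are constant on $I$, and $\lambda$ grows at rate $1/\ell$. As $\varepsilon=\ell^3\lambda(1-\lambda)$ tends to $0$ at both ends of $I$, the phase $\lambda$ runs from $0$ to $1$. Hence $I$ has length $\ell$.

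By \eqref{eq:ends}, $R$ tends to $\mathbf1$ at the left end of $I$ and to $S$ at the right end. Its linear equation gives $S_k=e^{\theta a_k}$. Now \eqref{eq:test} applies. From $S_2=1$ and $\theta\ge1$ follows $\theta=2\pi n$ for an integer $n\ge1$, the \emph{index} of $I$. Then
\[
\ell=\varrho^n,\qquad\tau=q_n,\qquad(2b_j-1)(A_j-r_n)\ge0\qquad\text{on }I.
\]
Since $\int_I\varepsilon=\ell^4/6$, the quantities $6d_1$, $6d_2$ and $6c_j$ grow on $I$ by $\varrho^{4n}$, $\varrho^{5n}$ and $b_j\varrho^{4n}$.

Almost everywhere on $\{\varepsilon=0\}$ these quantities have derivative $0$. So their final values are the sums of these increments. The number $m_n$ of components of index $n$ is finite, as each has length $\varrho^n$. Lemma~\ref{lem:check} gives $m_n=1$ for all $n$.

Consequently $\{\varepsilon=0\}$ has measure $1$ in $[0,T_*]$. Outside it $\tau'=0$, inside it $\tau'\in\{0,1\}$, and $\tau(T_*)=1$. So $\tau'=1$, which means running mode, almost everywhere on $\{\varepsilon=0\}$. As $\tau$ is nondecreasing, the components are ordered like the distinct numbers $q_n$. The component of index $n$ therefore starts at time $q_n+\sum_{q_m<q_n}\varrho^m$, so it is $I_n$. On it, $A_j=\int_0^{q_n}A_j'\circ\sigma$. Finally $A_1'\circ\sigma=y\circ\sigma$ by the rule for running.
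\end{proof}

Since $\varrho^4<\frac12$, the registers determine their bits. Let $\mathsf{read}(c_1,c_2)$ be the set of codes $\code{y,z}$ such that the bits of $6c_1$ describe $y$ and those of $6c_2$ describe $z$. This set has at most one element, and membership is analytical.

\begin{proposition}[Recording]\label{prop:rec}
The signal game is simulated by
\[
\xi:=0;\ g:=0;\ \mathsf{recorder};\ ?\mathsf{ok};\ w\pick\mathsf{read}(c_1,c_2).
\]
\end{proposition}
\begin{proof}
Suppose $F$ wins the signal game into $D$. Angel chooses the horizon $T_*$. Given Demon's input $y$, let $z=F(y\circ\sigma)$. Outside $P$ she uses running mode with $A_2'\circ\sigma=z$. On $I_n$ she uses pausing mode with
\[
\ell=\varrho^n,\quad\theta=2\pi n,\quad\lambda=(s-\sigma(q_n))/\ell,\quad R_k=e^{\theta a_k\lambda},\quad S_k=e^{\theta a_k},
\]
and with $b_j=1$ iff $A_j\ge r_n$. Conditions \eqref{eq:box} and \eqref{eq:test} hold by construction. Condition \eqref{eq:ends} holds because $|\mathrm dR/\mathrm d\lambda|\le\sqrt7\,\theta$. The prescribed velocity of $(\varepsilon,\bar u)$ is bounded, vanishes outside $P$ and has integral $0$ over each $I_n$. So the prescribed state $\xi$ is indeed the integral of the prescribed velocity $v$. Angel's input is $(\xi,y,v)\in K$. The solution is accepted, and $\mathsf{read}$ yields $\code{y\circ\sigma,z}\in D$.

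This strategy is nonanticipative. Let $t$ be the measure of $[0,s]\setminus P$. The restriction of $y$ to $[0,s]$ determines $y\circ\sigma$, and hence $z$, on $[0,t]$. These determine $A_1$ and $A_2$ up to time $s$, and the bits of all pauses begun before $s$.

Conversely suppose Angel wins the displayed game into $D$. Then her horizon is at least $T_*$, and all solutions under her strategy are accepted. Given a signal $\hat y$, let $y$ be the input with $y\circ\sigma=\hat y$ that vanishes outside the range of $\sigma$. Put $F(\hat y)=A_2'\circ\sigma$ for the resulting solution. By Lemma~\ref{lem:rigid} this is a signal, and $\code{\hat y,F(\hat y)}$ is the only element of $\mathsf{read}(c_1,c_2)$ at time $T_*$. So this code is in $D$. If two signals agree on $[0,t]$, then their inputs agree on $[0,\sigma(t)]$, and so do Angel's responses. Hence $F$ is nonanticipative.
\end{proof}

To obtain a bounded and Lipschitz recorder, take an integer $N$ that exceeds the absolute value of every coordinate of every point of $K$. In the equation for $g$, replace each coordinate $\xi_k$ by $\max(-N,\min(N,\xi_k))$. The penalty vanishes in exactly the same cases as before, so the proofs are unchanged.

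\subsection{The Equi-Expressivity Theorem}

\begin{theorem}[Equi-expressivity]\label{thm:main}
The following logics are equi-expressive:
\begin{enumerate}
\item the logic \DHG{} of differential hybrid games,
\item transfinite game logic \GLi, with rounds of the form $\alpha^\du;\beta;\delta^\du$,
\item \GL{} with both differential games and these transfinite repetitions,
\item \GL{} with the recorder \eqref{eq:rec} as its only differential game, up to renaming variables,
\item \GL{} with the loop of $\mathsf{rounds}$ as its only transfinite repetition, up to renaming variables,
\item the logic \GLs.
\end{enumerate}
From a formula or game of any of them, an equivalent formula or a simulating game of any other can be computed.
\end{theorem}
\begin{proof}
Logic 3 contains logics 1, 2, 4 and 5. It translates into \GLs{} by structural induction, using Proposition~\ref{prop:dgsig} for differential games and equations, Proposition~\ref{prop:loopsig} for transfinite repetitions, and Lemma~\ref{lem:replace} otherwise. By Proposition~\ref{prop:rec} and Lemma~\ref{lem:replace}, \GLs{} translates into logic 4, which is contained in logic 1. By Proposition~\ref{prop:rounds} and Lemma~\ref{lem:replace} it translates into logic 5, which is contained in logic 2. Every step inserts the given syntax into a definition that depends computably on the number of variables.
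\end{proof}

\section{Proof Calculus}

For a differential game $\gamma$, Propositions~\ref{prop:dgsig} and~\ref{prop:rounds} provide the discrete game
\[
\gamma^\flat\ \equiv\ T:=*;\ ?T\ge0;\ \mathsf{rounds};\ x\pick\mathsf{reach}(x,T,w).
\]
Its auxiliary variables are taken from a reserved supply that \DHG-formulas do not use. Extend $^\flat$ to all formulas and games of \DHG{} by replacing every differential game. A formula is \emph{clean} iff it results from a \DHG-formula by replacing some, possibly none, of its differential games in this way.

The calculus has propositional reasoning and the following standard axioms and rules of game logic \cite{Parikh,AP22}:
\begin{gather*}
\dia{?\psi}\varphi\leftrightarrow\psi\land\varphi\qquad
\dia{\gamma_1\cup\gamma_2}\varphi\leftrightarrow\dia{\gamma_1}\varphi\lor\dia{\gamma_2}\varphi\qquad
\dia{\gamma^\du}\varphi\leftrightarrow\lnot\dia\gamma\lnot\varphi\\
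\dia{\gamma_1;\gamma_2}\varphi\leftrightarrow\dia{\gamma_1}\dia{\gamma_2}\varphi\qquad
\dia{\gamma^*}\varphi\leftrightarrow\varphi\lor\dia\gamma\dia{\gamma^*}\varphi\\[1ex]
\text{M}\ \ \frac{\psi\to\varphi}{\dia\gamma\psi\to\dia\gamma\varphi}\qquad\qquad
\text{FP}\ \ \frac{\psi\lor\dia\gamma\varphi\to\varphi}{\dia{\gamma^*}\psi\to\varphi}
\end{gather*}
There is one new axiom scheme:
\[
\dia\gamma\varphi\leftrightarrow\dia{\gamma^\flat}\varphi\qquad\text{for differential games $\gamma$ and clean $\varphi$.}\tag{$\infty$}
\]

\begin{theorem}[Relative completeness]
The calculus is sound and proves $\varphi\leftrightarrow\varphi^\flat$ for every \DHG-formula $\varphi$. Hence every valid \DHG-formula is provable from a valid \GLi-formula.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:replace}, the truth of a clean formula does not depend on the auxiliary variables. So $(\infty)$ is sound because $\gamma^\flat$ simulates $\gamma$. The other axioms and rules restate the semantics and its monotonicity.

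The rest follows the local reduction argument of \cite{AP22}. By simultaneous induction, derive $\varphi\leftrightarrow\varphi^\flat$ for formulas, and $\dia\gamma\psi\leftrightarrow\dia{\gamma^\flat}\psi$ for games and all clean $\psi$. Differential games are handled by $(\infty)$. Modalities, tests, choices, compositions and duals are handled by M and their axioms, since all intermediate postconditions are clean. For $\gamma^*$, the formula $\chi\equiv\dia{(\gamma^\flat)^*}\psi$ is clean. The induction hypothesis and unfolding derive $\psi\lor\dia\gamma\chi\to\chi$, and FP derives $\dia{\gamma^*}\psi\to\chi$. Exchanging $\gamma$ and $\gamma^\flat$ gives the converse.
\end{proof}

\section{Locating the Expressive Power}

\subsection{Ordinary Repetition}

In the \emph{sequence game} $\run$, Demon and Angel alternately choose reals $a_0,b_0,a_1,b_1,\dots$ with perfect information, and $w$ is set to a code of the entire sequence. Angel wins it into $D$ iff she has a strategy that ensures $w\in D$.

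\begin{lemma}\label{lem:seq}
The sequence game is simulated by a \GLs-game.
\end{lemma}
\begin{proof}
Identify $\R$ with $[0,1]$ by an analytical bijection and let $t_n=1-2^{-n}$. After the signal game, read $a_n$ and $b_n$ as the values of $y$ and $z$ just after $t_n$, or as $0$ where there is no such value.

A strategy for the sequence game gives a nonanticipative map, which holds the value $b_n$ on $[t_n,t_{n+1})$. Conversely let $F$ be nonanticipative. Given $a_0,\dots,a_n$, Angel applies $F$ to a signal that holds $a_m$ on $[t_m,t_{m+1})$ for $m\le n$, and reads off $b_n$. By nonanticipation, the resulting play is the one read from $(y,F(y))$, where $y$ holds all the $a_m$.
\end{proof}

\begin{corollary}\label{cor:strict}
The logics of Theorem~\ref{thm:main} are strictly more expressive than \dGL.
\end{corollary}
\begin{proof}
By \cite{AP22}, every \dGL-formula is equivalent to a formula of the first-order modal $\mu$-calculus over $\R$ whose only modalities are assignments. Enumerate the latter formulas computably as $\varphi_0,\varphi_1,\dots$. On any transition system, a $\mu$-calculus formula is true iff the verifier has a winning strategy in its evaluation game, which is a parity game on pairs of subformulas and states \cite{BW}.

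Here such pairs are coded by reals. The legal moves and the parity condition of the game for $\varphi_n$ are analytical, uniformly in $n$. After adding dummy moves and letting the first illegal move lose, this is a sequence game with an analytical goal. By Lemma~\ref{lem:seq}, a single \GLs-formula $\Delta(n)$ therefore says that $\varphi_n$ is false in the state where all variables equal $n$. It differs from each $\varphi_n$ in that state.
\end{proof}

\subsection{Imperfect Information}

The Henkin quantifier \cite{Henkin} can be viewed as an atomic game $\hen$ that assigns four variables. Angel wins it into $D\subseteq\R^4$ iff
\[
\exists f_1,f_2:\R\to\R\ \ \forall a_1,a_2\in\R\quad(a_1,f_1(a_1),a_2,f_2(a_2))\in D.
\]
Angel is thus a team of two members, each of whom sees only one of Demon's two moves. Differential games hide nothing from Angel except the future. Nevertheless, in G\"odel's constructible universe they can express such teams.

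\begin{theorem}[Henkin games]\label{thm:henkin}\leavevmode
\begin{enumerate}
\item Every \DHG-game is simulated by a game of \GL{} with $\hen$.
\item If $V=L$, then $\hen$ is simulated by a \DHG-game, so the two logics are equi-expressive.
\item If ZFC is consistent, then there is no \DHG-game of which ZFC proves that it simulates $\hen$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:henkin}. The third part uses the transfinite description of differential games. As all plays of $\mathsf{rounds}$ are countable, countably closed forcing cannot change the truth of a \DHG-formula.

\section{Related Work}

Discrete descriptions of continuous dynamics are known for hybrid systems \cite{dL} and hybrid games \cite{AP22,AP25}. The method of eliminating one atomic game at a time and deducing relative completeness is taken from \cite{AP22}. Differential hybrid games and Definition~\ref{def:dg} are due to Platzer \cite{DHG}, who gives invariant and variant rules for them. Corollary~\ref{cor:strict} limits the scope of the subsumption by hybrid games stated there. The classical theory of nonanticipative strategies \cite{EK,ES} concerns values, which do not distinguish attaining a goal from approaching it.

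Hardin and Taylor \cite{HT} use a well-ordering of all scenarios to guess the immediate future of an arbitrary function. The choice of representatives in Proposition~\ref{prop:rounds} adapts their idea. Bollob\'as, Leader and Walters \cite{BLW} study exact winning by strategies without lookahead in pursuit games. Well-ordered sets of move times occur in Stinchcombe's continuous-time games \cite{Stinchcombe}.

Games of variable countable length whose rounds carry distinct integers are the continuously coded games of Steel \cite{Steel} and Neeman \cite{Neeman}. The labels in Proposition~\ref{prop:loopsig} play the role of those integers. Here they are obtained from convergence of the state, through Lemma~\ref{lem:inj}. Continuation beyond Zeno points has been studied for hybrid systems \cite{Ames}, where it leads to arithmetical and hyperarithmetical complexity \cite{AM,Bournez}.

The second part of Theorem~\ref{thm:henkin} adapts the condensation argument which shows that, under $V=L$, containing a club is a complete existential second-order property of subsets of $\omega_1$; see \cite{FFKM}.

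\section{Conclusion}

Within game logic over the reals, differential games and transfinitely repeated control loops simulate each other for every goal set. This extends the correspondence between continuous and discrete dynamics from hybrid games to differential hybrid games. It yields a universal linear-quadratic game and a relatively complete calculus.

The restriction to three moves per round is used in Proposition~\ref{prop:loopsig}, where Angel's only move must be fixed before Demon chooses the duration of the round. Whether rounds with more alternations are more expressive is left open.

\appendix
\section{Proof of Theorem~\ref{thm:henkin}}\label{app:henkin}

By Theorem~\ref{thm:main}, \DHG{} may be replaced by \GLs{} throughout. The standard facts about $L$ and forcing used here are in \cite{Jech}.

\paragraph{Part 1.}
Let every real name a signal, by an analytical surjection. After $\hen$, Demon's moves name signals $y_1,y_2$ and Angel's moves name signals $z_1,z_2$. Test that, for every $s$, the signals $z_1,z_2$ agree on $[0,s]$ if $y_1,y_2$ do. Then set $w$ to $\code{y_1,z_1}$.

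A nonanticipative map gives functions $f_1=f_2$ that pass this test. Conversely suppose $f_1,f_2$ always pass it. The case $s=1$ shows that they induce one and the same map on signals, and the other cases show that this map is nonanticipative. So the game simulates the signal game, and Lemma~\ref{lem:replace} applies.

\paragraph{Part 2.}
Write $\mathrm{ZF}^-$ for ZF without the power set axiom. Consider the following game.
\begin{enumerate}
\item The sequence game is played. Let $Q$ be the set of all reals chosen by either player.
\item Angel chooses a countable $L_\kappa\models\mathrm{ZF}^-$ with $\R\cap L_\kappa=Q$, and functions $g_1,g_2:Q\to Q$ that belong to $L_\kappa$. She loses if she cannot.
\item Demon chooses $a_1,a_2\in Q$, and the result is $(a_1,g_1(a_1),a_2,g_2(a_2))$.
\end{enumerate}
Angel's choice is a real that codes a well-founded model of $\mathrm{ZF}^-+V{=}L$ and two of its elements. All conditions on it are analytical. By Lemma~\ref{lem:seq} the game is simulated in \GLs.

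Assume $V=L$. Then goals $D\subseteq\R^4$, functions on $\R$ and strategies for the sequence game all belong to $L_{\omega_2}$. This structure satisfies $\mathrm{ZF}^-$ and has definable Skolem functions. By condensation, a countable elementary substructure $N$ collapses to some $L_\kappa$, and $\R\cap L_\kappa=\R\cap N$.

Suppose $f_1,f_2$ win $\hen$ into $D$. After each move, Angel lists the countably many reals in the Skolem hull of $f_1,f_2$ and the moves so far. By dovetailing these lists she eventually plays each of their members. Then $Q=\R\cap N$, where $N$ is the hull of $f_1,f_2$ and all moves. The collapse of $N$ sends $f_j$ to $f_j|_Q$. Angel chooses this collapse and these restrictions, and wins into $D$.

Suppose instead that no pair of functions wins $\hen$ into $D$. Let $\Sigma$ be any strategy of Angel for the sequence game. Let $N$ be the set of elements definable in $L_{\omega_2}$ from $\Sigma$ and $D$, and let $L_\mu$ be its collapse. Demon enumerates $\R\cap N$. Angel's replies lie in $N$ because $\Sigma$ does, so $Q=\R\cap L_\mu$.

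Consider a legal choice $L_\kappa,g_1,g_2$ of Angel. Every element of $L_\mu$ is definable over $L_\mu$ from two fixed parameters. If $\kappa>\mu$, then $L_\kappa$ contains the satisfaction relation of $L_\mu$, hence an enumeration of $Q$, and hence a real outside $Q$. So $\kappa\le\mu$ and $g_1,g_2\in L_\mu$. The collapse sends $D$ to $D\cap Q^4$. By elementarity, $L_\mu$ satisfies that no pair of functions wins into this set. So there are $a_1,a_2\in Q$ with $(a_1,g_1(a_1),a_2,g_2(a_2))\notin D$, and Demon chooses them. Thus Angel does not win into $D$.

\paragraph{Part 3.}
Force with the countable partial functions from $\omega_1$ to $\R$. Every countable descending sequence of conditions has a lower bound. The extension $V[G]$ has no new reals, hence no new signals, and it satisfies the continuum hypothesis CH.

For a goal $D\in V$, Angel wins the signal game in $V$ iff she wins it in $V[G]$. A winning map from $V$ clearly remains winning. Conversely suppose a condition forces that $\dot F$ is nonanticipative and wins into $D$. In $V$, Angel plays $\mathsf{rounds}$ while building a descending sequence below that condition. Given a proposal $\tilde y$, she strengthens her condition to decide $\dot F(\tilde y)$, and replies with the decided signal. At limit stages, which are countable, she takes a lower bound. Her current condition always forces the invariant from the proof of Proposition~\ref{prop:rounds} for $\dot F$. So her replies are legal, and the code of the complete history is in $D$. By Proposition~\ref{prop:rounds} applied in $V$, she wins the signal game there.

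It follows by structural induction that $\sem\varphi$, and $\sem\gamma(D)$ for $D\in V$, are the same in $V$ and $V[G]$ for all formulas and games of \GLs. In the case of $\gamma^*$, the stages of the two fixpoint iterations agree by induction on the ordinals.

By Sierpi\'nski's theorem \cite{Sierpinski}, CH holds iff $\R^2$ is the union of a set with countable vertical sections and a set with countable horizontal sections. Let $E$ be the analytical set of all $(a_1,b_1,a_2,b_2)$ such that $a_2$ occurs in the sequence coded by $b_1$ or $a_1$ occurs in the sequence coded by $b_2$. Then Angel wins $\hen$ into $E$ iff CH holds.

A ZFC-provable simulation of $\hen$ would therefore give a \GLs-formula whose validity is provably equivalent to CH. This formula is valid in $V[G]$, and hence in $V$. So ZFC would prove CH, which by Cohen's theorem is impossible if ZFC is consistent. \qed

\end{document}
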